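# Random α Coefficients Make the αECP Method Polylogarithmic for MINLP Problems of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article the iteration count of the αECP algorithm is studied for nonsmooth Mixed-Integer NonLinear Programming (MINLP) problems with a linear objective, $n$ continuous variables and $m$ integer variables. Each constraint function is either convex, or $f^\circ$-pseudoconvex and negative at some point. Ties in the MILP subproblems are broken lexicographically. Let $b=\log_2(2+KD/\varepsilon)$, where $K$ is a Lipschitz constant (given to the algorithm in the nonconvex case), $D$ bounds the diameter of the search region and $\varepsilon$ is the feasibility tolerance.

We prove that with suitable random α coefficients the expected number of iterations is polynomial in $b$ for fixed $n$ and $m$. Up to powers of $\log b$, the degree is at most $2^{m+1}(n+1)-2$. In the nonconvex case the bound also depends polynomially on an error bound constant. Two convex examples complement the result. Every sequence of coefficients $\alpha\ge1$ fixed in advance can need $\lfloor\varepsilon^{-1/2}\rfloor$ iterations with one binary and six continuous variables. For $m\ge9$, no choice of coefficients $\alpha\ge 1$ gives a degree below $2^{m-8}$.

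**Keywords:** Nonsmooth MINLP; Extended cutting plane algorithm; αECP; Iteration complexity; Randomized algorithm; Pseudoconvex function; Helly number

## 1 Introduction

The Extended Cutting Plane (ECP) method [20] carries Kelley's method [14] over to MINLP problems. It solves an MILP relaxation, linearizes a most violated constraint at the solution and repeats. The αECP method [21] multiplies the gradient in each linearization by a coefficient α, so that pseudoconvex constraints can be treated. Eronen, Mäkelä and Westerlund [10] extended it to nonsmooth $f^\circ$-pseudoconvex functions. They proved convergence under the assumption that sufficiently large coefficients are available.

That proof rests on compactness and gives no rate. Its quantitative form is a packing argument, which bounds the number of iterations by a power of $D/\varepsilon$. Such a bound is exponential in the number of digits of the tolerance and of the variable ranges. The later supporting hyperplane methods [9] are analysed similarly, and they can be read as Kelley's method on a reformulated problem [19]. Slow examples for Kelley's method are classical [11, Chapter XV]. Logarithmic bounds are known in special continuous cases such as [16], and the lack of general guarantees for the cut loop is discussed in [8].

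Other algorithms do much better in theory. Following Lenstra [15], convex problems of fixed dimension can be solved with a number of evaluations polynomial in $\log(D/\varepsilon)$. The closest to the present work is the method of Oertel, Wagner and Weismantel [17], which solves MILP problems over polytopes shrunk about their centroids. Centerpoint methods [4] have far smaller evaluation bounds than the one proved here. These methods compute central points, whereas αECP evaluates the functions only at MILP optima.

We shall show that αECP itself has a guarantee of Lenstra's type, provided that its coefficients are random and ties are broken lexicographically. For a convex constraint the coefficient is drawn from $[2,4]$ by tossing a coin. For an $f^\circ$-pseudoconvex constraint that is negative somewhere, it is also scaled using a known Lipschitz constant. For fixed $n$ and $m$ the expected number of iterations is then at most

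$$\kappa^{O(1)}\,b^{\,2h-2+o(1)},\qquad h=2^m(n+1),$$

where $\kappa$ is an error bound constant, equal to 1 for convex problems. Any subgradients may be used, and the number of constraints plays no role. We also show that coefficients fixed in advance cannot achieve this, and that the degree must be exponential in $m$.

The role of randomness is the following. A cut created at one integer assignment may barely touch the region belonging to another assignment, and such cuts can push the MILP solution forward in tiny steps. With a random coefficient, a cut that comes close to a region cuts well into it with constant probability.

Several tools are borrowed. The valid cut depth for Lipschitz functions goes back to Plastria [18], and memoryless perturbations are used as in [13]. Small certifying sets of constraints appear as in [7], the determinant doubling argument as in [2], and flatness of shrunken sets as in [15, 17].

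Section 2 collects the auxiliary results. The algorithm is presented and analysed in Section 3, and Section 4 treats an $f^\circ$-pseudoconvex objective. Section 5 contains the lower bounds and Section 6 concludes.

## 2 Preliminaries

We begin with nonsmooth analysis.

**Definition 2.1.** [6] Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz continuous. Its *generalized directional derivative* and *subdifferential* are

$$f^\circ(z;u)=\limsup_{w\to z,\ t\to0^+}\frac{f(w+tu)-f(w)}{t},\qquad \partial f(z)=\{\xi\mid \xi^Tu\le f^\circ(z;u)\text{ for all }u\}.$$

**Definition 2.2.** A locally Lipschitz continuous function $f$ is *$f^\circ$-pseudoconvex* if $f(w)<f(z)$ implies $f^\circ(z;w-z)<0$.

For such a function,

$$f(w)<f(z)\quad\text{implies}\quad \xi^T(w-z)<0\ \text{ for all }\xi\in\partial f(z).\tag{1}$$

**Theorem 2.3.** *Let $f$ be locally Lipschitz continuous.*

(i) *If $K$ is a Lipschitz constant near $z$, then $\|\xi\|\le K$ for all $\xi\in\partial f(z)$.*

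(ii) *The function $f^\circ(z;u)$ is upper semicontinuous in $(z,u)$.*

(iii) *If $w\ne z$, then $f(w)-f(z)=\xi^T(w-z)$ for a subgradient $\xi$ at some point of the open segment between $z$ and $w$.*

*Proof.* See [6], Propositions 2.1.1 and 2.1.2 and Theorem 2.3.7. □

The next error bound uses the compactness argument of [10, Lemma 2.10].

**Lemma 2.4.** *Let $g$ be $f^\circ$-pseudoconvex, let $g(\hat z)<0$ for some $\hat z$, and let $X$ be compact. Then there is $\gamma>0$ such that for all $w\in X$ and $\mu\ge0$*

$$\operatorname{dist}(w,\{z\mid g(z)\le\mu\})\le\gamma\max\{g(w)-\mu,0\}.$$

*Proof.* Let $X'=\operatorname{conv}(X\cup\{\hat z\})$. By Theorem 2.3 (ii) there is $\delta>0$ such that $g^\circ(z;\hat z-z)\le-\delta$ on the compact set $\{z\in X'\mid g(z)\ge0\}$.

Suppose that $g(w)>\mu$. Write $z(t)=w+t(\hat z-w)$ and let $t_1\in(0,1)$ be the first value with $g(z(t_1))=\mu$. By Theorem 2.3 (iii) there are $t\in(0,t_1)$ and $\xi\in\partial g(z(t))$ with

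$$\mu-g(w)=t_1\xi^T(\hat z-w)=\frac{t_1}{1-t}\,\xi^T(\hat z-z(t))\le-t_1\delta .$$

Hence $\|z(t_1)-w\|\le(g(w)-\mu)\operatorname{diam}(X')/\delta$. □

From now on $d=n+m\ge1$ and $h=2^m(n+1)$. A point $z=(x,y)\in\mathbb R^n\times\mathbb Z^m$ is called *mixed-integer*. We need three results from convex geometry.

**Theorem 2.5.**

(i) *If finitely many convex sets in $\mathbb R^d$ have no common mixed-integer point, then the same holds for some $h$ or fewer of them.*

(ii) *There is $\omega\ge1$, depending only on $m$, with the following property. If $1\le q\le m$ and a nonempty compact convex set in $\mathbb R^q$ contains no integer point, then for some $a\in\mathbb Z^q\setminus\{0\}$ the function $a^Ty$ varies by at most $\omega$ on the set.*

(iii) *Let $R\subset\mathbb R^d$ be a polytope and $\bar z$ its centroid within its affine hull. An affine function $\psi$ that is nonnegative on $R$ satisfies $\psi\le(d+1)\psi(\bar z)$ on $R$.*

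*Proof.* For (i) see [1, 12]. Part (ii) is the flatness theorem [3, Chapter VII], applied to a small neighbourhood of the set. For (iii) see [5, §34]. □

Let $z^k=(x^k,y^k)$, $k\in A$, be mixed-integer points indexed by a finite set of integers, and let $0<\delta\le1/2$. For $j\in A'\subset A$ denote

$$R(A',j)=\operatorname{conv}\{z^k\mid k\in A',\ k\le j\},$$

and let $\bar z$ be the centroid of this polytope. We call $j$ *thick in $A'$* if the set

$$(1-\delta)z^j+\tfrac\delta2\,\bar z+\tfrac\delta2\,R(A',j)\tag{2}$$

contains a mixed-integer point. Note that the set (2) lies in $R(A',j)$.

**Lemma 2.6.** *There is a family of at most $(2+2\omega/\delta)^m$ subsets of $A$ such that every $j\in A$ is thick in one of them.*

*Proof.* Let $q$ be the dimension of the affine hull $Y$ of the points $y^k$. We prove the bound $(2+2\omega/\delta)^q$ by induction on $q$. If $q=0$, every index is thick in $A$.

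Let $q\ge1$ and put $A$ itself in the family. If some index is not thick in $A$, let $j$ be the largest such index. The projection of (2) to $Y$ then contains no integer point. Identifying $Y\cap\mathbb Z^m$ with $\mathbb Z^q$, Theorem 2.5 (ii) gives a nonconstant affine function on $Y$ that is integral on $Y\cap\mathbb Z^m$ and varies by at most $\omega$ on this projection.

On the points $y^k$, $k\le j$, this function therefore takes at most $1+2\omega/\delta$ values. Divide the indices $k\le j$ into classes by this value. Each class has affine dimension less than $q$, so the induction hypothesis applies to it. The family obtained has at most $1+(1+2\omega/\delta)(2+2\omega/\delta)^{q-1}\le(2+2\omega/\delta)^q$ members. □

## 3 The αECP algorithm with random coefficients

We consider the problem

$$\begin{aligned}\min\quad&c^Tz\\ \text{s.t.}\quad&g_j(z)\le0,\quad j=1,\dots,J,\qquad\qquad(P)\\ &z\in L,\end{aligned}$$

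where $L=X\cap(\mathbb R^n\times\mathbb Z^m)$ and $X$ is a nonempty compact polytope of diameter at most $D>0$. The following assumptions hold throughout the section.

(A1) Each $g_j:\mathbb R^d\to\mathbb R$ is either convex, or $f^\circ$-pseudoconvex and negative at some point of $\mathbb R^d$.

(A2) The number $K>0$ is a Lipschitz constant of every $g_j$ on $\{z\mid\operatorname{dist}(z,X)\le D\}$.

The point in (A1) may depend on $j$, and it need not be known or belong to $X$. In particular, $(P)$ may be infeasible. Denote

$$v(z)=\max\{0,g_1(z),\dots,g_J(z)\}.$$

Let $\kappa$ be the maximum of 1 and the numbers $K\gamma_j$, where $\gamma_j$ is the constant of Lemma 2.4 for a nonconvex $g_j$. The algorithm does not use $\kappa$.

### 3.1 The randomized αECP algorithm

At iteration $k$ we solve the MILP problem

$$\min\ c^Tz\quad\text{s.t.}\quad z\in L\cap\Omega^k,\qquad\qquad(P^k)$$

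where $\Omega^k=\{z\in\mathbb R^d\mid l_i(z)\le0\text{ for all }i<k\}$ is defined by the earlier cuts. We take the solution $z^k$ for which $(c^Tz,z_1,\dots,z_d)$ is lexicographically smallest. This requires at most $d+1$ calls of an MILP solver, and it is no restriction when the optimum is unique.

Suppose that $v_k=v(z^k)>0$. Choose any $j$ with $g_j(z^k)=v_k$ and any $\xi_k\in\partial g_j(z^k)$. Set

$$s_k=\xi_k\ \text{ if $g_j$ is convex},\qquad s_k=K\xi_k/\|\xi_k\|\ \text{ otherwise}.\tag{3}$$

In the second case $\xi_k\neq0$ by (A1) and (1). In both cases $\|s_k\|\le K$.

After this choice, toss a fair coin until the first tail appears, and let $H_k$ be the number of heads. Thus $\Pr(H_k\ge r)=2^{-r}$ for $r=0,1,\dots$, independently of everything before. Set

$$\lambda_k=\lceil3\log_2(k+1)\rceil,\qquad\theta_k=\frac14\Big(1+\frac{\min\{H_k,\lambda_k\}}{\lambda_k}\Big)\in\Big[\frac14,\frac12\Big].\tag{4}$$

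The new cut is

$$l_k(z)=\theta_kv_k+s_k^T(z-z^k)\le0.\tag{5}$$

Division by $\theta_k$ turns (5) into the usual αECP cut

$$g_j(z^k)+\alpha_k\xi_k^T(z-z^k)\le0,\tag{6}$$

where $\alpha_k=1/\theta_k$ for convex $g_j$ and $\alpha_k=K/(\theta_k\|\xi_k\|)$ otherwise. The coefficients are never updated.

**Algorithm 3.1.**

0. Choose a tolerance $\varepsilon_g>0$ and set $k=1$.
1. If $(P^k)$ is infeasible, stop and report that $(P)$ is infeasible. Otherwise compute its lexicographic solution $z^k$.
2. If $v(z^k)\le\varepsilon_g$, stop and return $z^k$.
3. Compute $s_k$ from (3), draw $\theta_k$ by (4) and add the cut (5). Increase $k$ by one and go to step 1.

### 3.2 The complexity proof

We first record what a single cut can remove.

**Lemma 3.1.** *Let $w\in X$. If $v(w)\le v_k/2$, then $l_k(w)\le0$. In every case $l_k(w)\le2\kappa v(w)$.*

*Proof.* We claim that

$$s_k^T(w-z^k)\le v(w)-v_k\ \text{ if }v(w)<v_k,\qquad s_k^T(w-z^k)\le\kappa v(w)\ \text{ always}.\tag{7}$$

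For convex $g_j$ both follow from the subgradient inequality. Let $g_j$ be nonconvex.

If $v(w)<v_k$, then $s_k^T(w-z^k)<0$ by (1). Let $w'$ be the orthogonal projection of $w$ onto the hyperplane $s_k^T(z-z^k)=0$. Then $\|w'-z^k\|\le D$, and (1) gives $g_j(w')\ge v_k$. Hence

$$s_k^T(w-z^k)=-K\|w-w'\|\le g_j(w)-g_j(w')\le v(w)-v_k.$$

For the second inequality, let $w''$ be a point of $\{g_j\le0\}$ nearest to $w$. By (1) and Lemma 2.4,

$$s_k^T(w-z^k)\le s_k^T(w-w'')\le K\gamma_jv(w).$$

Since $\theta_k\le1/2$, the first inequality of (7) gives the first claim. If $v(w)>v_k/2$, the second gives $l_k(w)\le v(w)+\kappa v(w)\le 2\kappa v(w)$. □

In particular, no feasible point is ever cut off. Next we show that a few cuts exclude all mixed-integer points in the convex hull of the earlier iterates.

**Lemma 3.2.** *Suppose that $z^{k+1}$ exists. Then there is $B\subset\{1,\dots,k\}$ with $|B|\le h-1$ such that every mixed-integer point of $\operatorname{conv}\{z^1,\dots,z^k\}$ violates a cut with index in $B$.*

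*Proof.* The feasible sets decrease, so $z^1,\dots,z^k$ are nondecreasing in the lexicographic order of Section 3.1. The points not exceeding $z^k$ in this order form a convex set. A mixed-integer point $w$ of the convex hull therefore belongs to $L$ and does not exceed $z^k$. If $w\in\Omega^k$, then $w=z^k$ and $l_k(w)>0$.

Thus the convex hull and the $k$ halfspaces $\{l_i\le0\}$ have no common mixed-integer point. Apply Theorem 2.5 (i). The resulting subfamily contains the convex hull, because $z^{k+1}$ lies in all the halfspaces. □

We now fix an integer $t\ge2$ and study the iterations in $I=\{t+1,\dots,2t\}$. The aim is to describe each of them by at most $h-1$ choices from short lists. Denote

$$b=\log_2\Big(2+\frac{KD}{\varepsilon_g}\Big),\qquad\eta=\frac1{2^{h+2}\lambda_{2t}},\qquad\delta=\frac\eta{4\kappa},\qquad\Lambda=\frac{4(d+1)\kappa}\delta .$$

Let $v_*=\max\{\varepsilon_g,\min_Xv\}$. Every iteration that creates a cut satisfies $v_*\le v_k\le v_*+KD\le2^bv_*$. Put $S=\lceil b\rceil+h$. The $S$ numbers $2^av_*$, $a=0,\dots,S-1$, are called *levels*.

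A *frame* is a tuple $(k_0,k_1,\dots,k_d)$ with $k_0\in I$ and $k_1,\dots,k_d\in I\cup\{0\}$. Its largest entry is its *date*. Once the algorithm has reached this date, the frame defines the vectors

$$u_r=z^{k_r}-z^{k_0}\ \text{ if }k_r\ne0,\qquad u_r=(\varepsilon_g/K)e_r\ \text{ if }k_r=0,$$

where $e_r$ is the $r$th unit vector. It also defines the *box*

$$T=\Big\{z^{k_0}+\sum_{r=1}^d\beta_ru_r\ \Big|\ |\beta_r|\le2\Big\}.$$

**Definition 3.3.** An iteration $k\in I$ that creates a cut is *eligible* for a frame and a level $\tau$ if $k$ is at least the date of the frame, $T\cap\Omega^k\neq\emptyset$, and

$$v_k\ge2^{-h}\tau,\qquad|s_k^Tu_r|\le\Lambda\tau\quad(r=1,\dots,d).$$

An eligible iteration is *close* if $\max_{T\cap\Omega^k}l_k\ge-\eta\tau$. It is *deep* if this maximum is at least $\eta\tau$.

The distribution of the coefficients is used only in the next lemma. Denote

$$Q=\Big(1+\frac{4d\Lambda}\eta\Big)^d,\qquad M=6\Big(Q+\log_2\big(2t^2S(t+1)^{d+1}\big)\Big).$$

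**Lemma 3.4.** *With probability at least $1-t^{-2}$, every pair of a frame and a level has fewer than $M$ close iterations.*

*Proof.* Fix a frame and a level $\tau$. For each deep iteration $k$ choose $w^k\in T\cap\Omega^k$ with $l_k(w^k)\ge\eta\tau$, and choose coefficients $\beta^k\in[-2,2]^d$ representing it. If $k<k'$ are deep, then $l_k(w^{k'})\le0$. Hence

$$\eta\tau\le s_k^T(w^k-w^{k'})\le d\Lambda\tau\,\|\beta^k-\beta^{k'}\|_\infty .$$

The cube $[-2,2]^d$ is covered by at most $Q$ cubes of side less than $\eta/(d\Lambda)$. Thus there are at most $Q$ deep iterations.

Eligibility of $k$ is decided before $H_k$ is drawn. For eligible $k$ and an integer $r\ge0$, let $\mu_k(r)$ be the value that $\max_{T\cap\Omega^k}l_k$ would have with $\theta_k=(1+r/\lambda_k)/4$. Then

$$\mu_k(r+1)-\mu_k(r)=\frac{v_k}{4\lambda_k}\ge\eta\tau.\tag{8}$$

Let $r_k$ be the least $r\geq 0$ with $\mu_k(r)\ge-\eta\tau$. This number is also known before $H_k$ is drawn. Let $Y_k$ and $Z_k$ be the indicators of $H_k\ge r_k$ and $H_k\ge r_k+2$, respectively. For all other $k\in I$ put $Y_k=Z_k=0$.

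Given the past and $Y_k=1$, we have $Z_k=1$ with probability $1/4$. Since $\frac87(\frac34+\frac18)=1$, the factor $(8/7)^{Y_k}2^{-Z_k}$ has conditional mean 1. The product of these factors therefore has mean 1. Markov's inequality and $(7/8)^6<1/2$ give

$$\Pr\Big(\sum_{k\in I} Y_k\ge M,\ \sum_{k\in I} Z_k\le Q\Big)\le\Big(\frac78\Big)^M2^Q\le\frac1{2t^2S(t+1)^{d+1}}.\tag{9}$$

There are at most $S(t+1)^{d+1}$ pairs of a frame and a level. So the event in (9) occurs for some pair with probability at most $1/(2t^2)$.

The probability that $H_k>\lambda_k$ for some $k\in I$ is at most $\sum_{k\in I}2^{-\lambda_k-1}\le1/(2t^2)$. Suppose that neither exceptional event occurs. Then $k$ is close exactly when $Y_k=1$, and by (8) it is deep whenever $Z_k=1$. Hence $\sum Z_k\le Q$, and consequently $\sum Y_k<M$, for every pair. □

In the next two lemmas we assume that the algorithm creates at least $2t$ cuts.

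**Lemma 3.5.** *For every $A\subset I$ there are at most $1+db$ frames with the following property. For each $j\in A$, one of them has all its nonzero entries in $\{k\in A\mid k\le j\}$ and contains $z^j$ in its box.*

*Proof.* We may assume that $A\neq\emptyset$. Start with the frame $(\min A,0,\dots,0)$ and go through $A$ in increasing order. At index $j$ write $z^j-z^{k_0}=\sum_r\beta_ru_r$. If some $|\beta_r|>2$, replace one such entry $k_r$ by $j$. In either case $z^j$ now lies in the box.

A replacement more than doubles $|\det(u_1,\dots,u_d)|$, so the vectors remain a basis. The determinant starts at $(\varepsilon_g/K)^d$ and never exceeds $\max\{D,\varepsilon_g/K\}^d$ in absolute value. Hence there are at most $db$ replacements. □

We can now define the lists. Let $t\le i<2t$. For each level $\tau$ apply Lemma 2.6 to

$$A(i,\tau)=\{j\in I\mid j>i,\ v_j\le\tau\},$$

and apply Lemma 3.5 to each of the resulting subsets. For each frame obtained, put its date and its close iterations at level $\tau$ in the list $F(i)$. On the event of Lemma 3.4,

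$$|F(i)|\le F:=S\,(2+2\omega/\delta)^m(1+db)(1+M).\tag{10}$$

**Lemma 3.6.** *Let $t\le i<k<2t$, and let $B$ be a set given by Lemma 3.2 for $k$. Then there are $p\in B$ and $i'\in F(i)$ with $i<p\le i'\le k$.*

*Proof.* Let $\sigma=\min\{v_j\mid i<j\le k\}$. Consider the first $h$ levels that are at least $\sigma$. They are smaller than $2^h\sigma$, and their intervals $(\tau,2\tau]$ are disjoint. Since $|B|<h$, one of them satisfies

$$\sigma\le\tau<2^h\sigma,\qquad v_p\notin(\tau,2\tau]\ \text{ for all }p\in B.\tag{11}$$

Let $j$ be the largest index of $A(i,\tau)$ that does not exceed $k$. It is thick in one of the subsets $A'$ used to define $F(i)$. Write $R=R(A',j)$, let $\bar z$ be its centroid, and take a mixed-integer point

$$w=(1-\delta)z^j+\tfrac\delta2\bar z+\tfrac\delta2w',\qquad w'\in R.$$

By Lemma 3.2, $l_p(w)>0$ for some $p\in B$.

We first locate $p$. The iterates spanning $R$ satisfy the first $i$ cuts, so $p>i$. One of them violates cut $p$, and all of them have violation at most $\tau$. Lemma 3.1 gives $v_p<2\tau$, and then (11) gives $v_p\le\tau$. Thus $p\in A(i,\tau)$, and so

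$$i<p\le j,\qquad v_p\ge\sigma>2^{-h}\tau.\tag{12}$$

By Lemma 3.1 the affine function $\psi=2\kappa\tau-l_p$ is nonnegative on $R$. Moreover $\psi(w)<2\kappa\tau$. This has two consequences. First, $(1-\delta)\psi(z^j)<2\kappa\tau$, and hence

$$l_p(z^j)>-\frac{2\kappa\tau\delta}{1-\delta}\ge-\eta\tau.\tag{13}$$

Second, $\psi(\bar z)<4\kappa\tau/\delta$. Theorem 2.5 (iii) then gives $0\le\psi\le\Lambda\tau$ on $R$, so

$$|s_p^T(z-z')|\le\Lambda\tau\quad\text{for all }z,z'\in R.\tag{14}$$

Take the frame that Lemma 3.5 assigns to $j\in A'$. Its date is at most $j$. If the date is larger than $p$, we may take it as $i'$.

Otherwise we show that $p$ is close for this frame and $\tau$, so that we may take $i'=p$. Each $u_r$ is either a difference of two points of $R$ or equal to $(\varepsilon_g/K)e_r$. In the first case (14) applies. In the second case $|s_p^Tu_r|\le\varepsilon_g\le\Lambda\tau$. Since $p\le j$, we also have $z^j\in T\cap\Omega^p$. Thus $p$ is eligible by (12) and close by (13). □

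The results of this section are collected in the main theorem.

**Theorem 3.7.** *Assume (A1) and (A2). When Algorithm 3.1 stops, it either correctly reports infeasibility, or returns $z\in L$ with $v(z)\le\varepsilon_g$ whose objective value does not exceed that of any feasible point.*

*Let $N$ be the number of cuts created. There is a constant $C\ge2$, depending only on $n$ and $m$, such that with*

$$t_0=\Big\lceil C\,b^{\,2h-2}\big(\kappa\log_2(2\kappa b)\big)^{3d(h-1)}\Big\rceil$$

*we have $\Pr(N\ge2t)\le t^{-2}$ for every integer $t\ge t_0$. In particular, $\mathbb E N\le2t_0+2$.*

*Proof.* By Lemma 3.1 every $(P^k)$ is a relaxation of $(P)$. This proves the first claim.

Suppose that $N\ge2t$ and that the event of Lemma 3.4 occurs. Fix $k$ with $t<k<2t$ and its set $B$. Starting from $i_0=t$, Lemma 3.6 produces indices $i_0<i_1<\dots$ with $i_{a+1}\in F(i_a)$ until $k$ is reached. Each of the disjoint intervals $(i_a,i_{a+1}]$ meets $B$, so $k$ is reached in at most $h-1$ steps. The lists do not depend on $k$. Counting the possible sequences gives

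$$t-1\le F+F^2+\dots+F^{h-1}\le2F^{h-1}.$$

In the rest of the proof constants depend only on $n$ and $m$. Let $\ell=\kappa\log_2(2tb)$. Then $S=O(b)$, $1/\delta=O(\ell)$, $\Lambda/\eta=O(\ell^2)$ and $M=O(\ell^{2d})$. By (10), $F=O(b^2\ell^{3d})$. Writing $a=3d(h-1)$, we obtain

$$t\le C_1b^{2h-2}\big(\kappa\log_2(2tb)\big)^a.\tag{15}$$

For $t\ge t_0$ write $t=xb^{2h-2}(\kappa\log_2(2\kappa b))^a$, where $x\ge C$. Then $\log_2(2tb)\le(C_2+\log_2x)\log_2(2\kappa b)$. Thus (15) implies $x\le C_1(C_2+\log_2x)^a$, which is false when $C$ is large enough.

Hence $N\ge2t$ is possible only outside the event of Lemma 3.4. Finally, $\mathbb EN\le2t_0+2\sum_{t\ge t_0}t^{-2}\le2t_0+2$. □

The tolerance enters the algorithm only through the stopping test, so the theorem also gives a rate for $\varepsilon_g=0$. Fix $0<a<1/(2h-2)$, and apply the theorem with tolerance $2^{-t^a}$ together with the Borel–Cantelli lemma. Almost surely the algorithm either stops or satisfies $\min_{k\le2t}v(z^k)\le2^{-t^a}$ for all large $t$.

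## 4 $f^\circ$-pseudoconvex objective function

Let $(GP)$ be the problem $(P)$ with an $f^\circ$-pseudoconvex objective $f:\mathbb R^d\to\mathbb R$. We assume (A1) and (A2), with (A2) also covering $f$. We further assume that $(GP)$ is feasible, with optimal value $f^*$, and that numbers $f_l$ and $f_u$ are known with

$$\inf_{\mathbb R^d}f<f_l\le f^*\le f_u.\tag{16}$$

The first inequality is not needed if $f$ is convex. By *testing* $\mu$ we mean running Algorithm 3.1 with $c=0$ and the additional constraint $f(z)-\mu\le0$.

**Algorithm 4.1.**

0. Test $f_u$ and denote the returned point by $\hat z$.
1. If $f_u-f_l\le\varepsilon_g$, stop and return $\hat z$.
2. Test $\mu=(f_l+f_u)/2$. If a point is returned, store it as $\hat z$ and set $f_u=\mu$. Otherwise set $f_l=\mu$. Go to step 1.

**Theorem 4.1.** *Under these assumptions Algorithm 4.1 returns $\hat z\in L$ with $v(\hat z)\le\varepsilon_g$ and $f(\hat z)\le f^*+2\varepsilon_g$. It makes at most $1+\lceil\log_2(1+(f_u-f_l)/\varepsilon_g)\rceil$ tests, where $f_l$ and $f_u$ have their initial values. Every test obeys Theorem 3.7 with a common constant $\kappa$ that does not depend on $\varepsilon_g$.*

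*Proof.* For nonconvex $f$, apply Lemma 2.4 to $f-f_l$ with the initial $f_l$. By (16) this gives one error bound constant for all tested values. The first test returns a point because $f^*\le f_u$. The inequalities $f_l\le f^*$ and $f(\hat z)\le f_u+\varepsilon_g$ are then preserved, and every further test halves $f_u-f_l$. □

## 5 Worst-case examples

This section shows the limits of Theorem 3.7. All examples have one convex constraint $g\le0$, and the cuts have the form (6) with $\alpha_k\ge1$.

Some rule for ties is necessary. Take $c=0$, $X=[0,1]\times[-1,1]$ and $g(x)=x_1^2-x_2$. Each of the points $(t/q,(t^2-1)/q^2)$, $t=1,\dots,q$, has violation $q^{-2}$ and satisfies the cuts created at the others. An arbitrary solver may therefore visit all of them.

In the next two examples ties play no role. At all the iterations described, the MILP solution is unique and $g$ is differentiable.

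Both examples use points $z=(w^0,w^1,y)$, where $w^0,w^1$ are two blocks of variables and $y$ is binary. The binary vectors are listed as $y^1,y^2,\dots$ so that consecutive vectors differ in one coordinate. We *place* a point $p$ in *slice* $e$ by setting $y=y^e$, $w^{e\bmod2}=p$ and the other block to zero. The polytope $X$ is the convex hull of all placed points. Its face $y=y^e$, which we also call slice $e$, is the convex hull of the points placed there. The last coordinate of a block is denoted by $u$, and the objective is the sum of the two $u$ coordinates.

Let $A$ and $A'$ be affine functions of the blocks $w$ and $w'$ used by two consecutive slices, taken in either order. Let $\chi\in\{0,1\}$ indicate whether $y$ differs from the vector of the first slice in the coordinate separating the two slices. Let $\chi'$ count the differences in the other coordinates. Both are affine in binary $y$. For sufficiently large $\Theta$, the affine function

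$$A(w)+A'(w')-\chi A(0)-(1-\chi)A'(0)-\Theta\chi'\tag{17}$$

equals $A$ on the first slice, equals $A'$ on the second, and is nonpositive on all other slices.

The first example shows that the coefficients cannot be fixed in advance.

**Theorem 5.1.** *Let $\alpha_1,\alpha_2,\ldots\ge1$ be given and let $0<\varepsilon_g\le1/4$. There is a convex problem $(P)$ with $n=6$, $m=1$, $K\le6$ and $D\le3$ on which αECP with these coefficients creates at least $\lfloor\varepsilon_g^{-1/2}\rfloor$ cuts.*

*Proof.* Let $q=\lfloor\varepsilon_g^{-1/2}\rfloor+1\ge3$ and $\bar v=4/q^2>\varepsilon_g$. Each block consists of continuous variables $(a_1,a_2,u)$. Place the points

$$p^t=(t/q,\ t^2/q^2,\ 4^{t-q}),\qquad t=1,\dots,q,$$

alternately in the two slices, and call the results $z^t$. Then $X\subset[0,1]^7$, so $D\le3$. Define

$$\varphi_t=q^2a_2-2tqa_1+t^2,\qquad A_t=(4-\varphi_t)/q^2,\qquad\Phi_t=4^{t-q}(1+\varphi_t)-u.$$

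We have $\varphi_t(p^r)=(r-t)^2$. Hence $\varphi_t\ge0$ on both slices, with equality only at $p^t$. Furthermore,

$$A_t(p^r)\le0\ \text{ if }|r-t|\ge2,\qquad\Phi_t(p^r)\le0\ \text{ if }r\ge t.\tag{18}$$

For $t<q$ let $\Psi_t$ be the function (17) that equals $A_t$ on the slice of $z^t$ and $q^{-4}\Phi_{t+1}$ on the other slice. Its coefficients are at most 2 in absolute value. Thus

$$g=\max_{t<q}\big\{\bar v+(\Psi_t-\bar v)/\alpha_t\big\}$$

has Lipschitz constant at most 6. We have $\Psi_t(z^t)=\bar v$, while $\Psi_r(z^t)\le q^{-4}(1+q^2)<\bar v$ for $r\ne t$. So only piece $t$ is active at $z^t$, and $g(z^t)=\bar v$. The cut at $z^t$ with coefficient $\alpha_t$ is exactly $\Psi_t\le0$.

We show by induction that $z^t$ is the unique solution at iteration $t<q$. By (18) it satisfies the earlier cuts. Also by (18), $\Phi_1\le0$ holds on the slice of $z^1$ and $\Phi_2\le0$ holds on the slice of $z^2$.

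On the slice of $z^t$ the inequality $\Phi_t\le0$ is in force. It gives $u\ge4^{t-q}$, with equality only at $z^t$. On the other slice, for $t\ge2$, both $A_{t-1}\le0$ and $\Phi_{t-1}\le0$ are in force. They give $u\ge5\cdot4^{t-1-q}>4^{t-q}$. For $t=1$ the inequality $u>4^{1-q}$ on the other slice follows from $\Phi_2\le0$. Hence at least $q-1$ cuts are created. □

Theorem 5.1 includes the ECP method. It also includes the updating scheme of [10, Algorithm 3.1], which keeps $\alpha=1$ during these iterations.

The second example shows that the degree in Theorem 3.7 must be exponential in $m$.

**Theorem 5.2.** *Let $m\ge9$. There is a constant $C_m$ with the following property. For every integer $r\ge2$ there are a convex problem $(P)$ with $n=0$ and a tolerance with $b\le C_mr\log_2r$, such that αECP creates at least $r^{2^{m-8}}$ cuts however the coefficients $\alpha_k\ge1$ are chosen.*

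*Proof.* Each block consists of four integer variables $(a_1,a_2,a_3,u)$. The other $m-8$ variables are binary and give $E=2^{m-8}$ slices.

*The points.* Consider the tree with nodes $(e,k)$, where $0\le e\le E$ and $0\le k<r^e$. For $e<E$ the children of $(e,k)$ are $(e+1,kr+i)$, $0\le i<r$. Put $\Delta_e=(2r^{2E+1})^{E+1-e}$ and

$$\beta(0,0)=0,\qquad\beta(e+1,kr+i)=\beta(e,k)+i\Delta_{e+1},\qquad U(e,k)=\beta(e,k)+2r\Delta_{e+1}.$$

Since $2r\Delta_{e+1}<\Delta_e$, the values $U$ are distinct. In their order every node comes after its descendants, and the subtrees of siblings follow one another. For $e\ge1$ and $k=tr+i$ with $0\le i<r$, place the point $(t,t^2,i,U(e,k))$ in slice $e$ and call it $z(e,k)$.

*The cuts.* For $0\le t<r^{e-1}$ and $0\le i<r$ define

$$\varphi_t=a_2-2ta_1+t^2,\qquad A_{e,tr+i}=i+1-a_3-r\varphi_t,$$

$$\Phi_{e,t}=U(e,tr)+\Delta_ea_3+2r\Delta_e\varphi_t-u.$$

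For $t=r^{e-1}$ let $\Phi_{e,t}$ be the constant 1.

The function $A_{e,k}$ equals 1 at $z(e,k)$. Among the other placed points of slice $e$, it is positive only at the earlier siblings of $(e,k)$. For $t<r^{e-1}$, the function $\Phi_{e,t}$ vanishes at the children of $(e-1,t)$. At the children of $(e-1,t')$ with $t'>t$ it is at most $-\Delta_{e-1}+2r\Delta_er^{2E}=0$. In particular, $\Phi_{e,0}\le0$ on all of slice $e$.

Using (17), let $\Psi_{e,k}$ equal $A_{e,k}$ on slice $e$, equal $\Phi_{e+1,k+1}$ on slice $e+1$ if $e<E$, and be nonpositive on all other slices. We choose it with integer coefficients. By the preceding paragraph, $\Psi_{e,k}\le0$ at all nodes that come after $(e,k)$.

All coordinates and coefficients can be bounded by a power of $r$ whose exponent depends only on $m$. Let $Z$ be such a power that exceeds the diameter of $X$, all the norms $\|\nabla\Psi_{e,k}\|$ and all the values $|\Psi_{e,k}|$ on $X$. Set

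$$\rho_{e,tr+i}=Z^{-(E-e)r-i-1},\qquad g=\max_{e\ge1,\,k}\rho_{e,k}\Psi_{e,k},\qquad\varepsilon_g=Z^{-Er-1}.$$

We may take $K=1$ and $D=Z$, so $b\le C_mr\log_2r$.

If $\Psi_{e,k}$ is positive at another node, that node is an earlier sibling or lies in slice $e+1$. Its weight is then at least $Z\rho_{e,k}$. Hence only its own piece is active at each $z(e,k)$, and $g(z(e,k))=\rho_{e,k}>\varepsilon_g$. The cut there is $\Psi_{e,k}\le1-1/\alpha$. On integer points this is equivalent to $\Psi_{e,k}\le0$ for every $\alpha\ge1$.

*The iterations.* Suppose that cuts have been created exactly at the nodes before a node $\nu\neq(0,0)$. Then $z(\nu)$ is feasible in the MILP problem. Take any feasible integer point, say in slice $e$. Let $t$ be the number of visited nodes of depth $e-1$. Then $\Phi_{e,t}\le0$ is in force, so $t<r^{e-1}$. On the slice we have $\varphi_t\ge0$ and $0\le a_3<r$.

If $\varphi_t\ge1$, then

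$$u\ge U(e,tr)+2r\Delta_e>U(e-1,t)\ge U(\nu),$$

because $(e-1,t)$ is unvisited. If $\varphi_t=0$, then $(a_1,a_2)=(t,t^2)$. The node $(e,tr+a_3)$ is unvisited, since otherwise its cut would exclude the point. Thus $u\ge U(e,tr+a_3)\ge U(\nu)$, with equality throughout only at $z(\nu)$.

So $z(\nu)$ is the unique solution. By induction the algorithm creates a cut at each of the $r^E$ leaves. □

Neither example is claimed to be feasible. In both, $g<1$ on $X$. Subtracting one more binary variable from $g$ and giving it a large cost makes the problem feasible without changing the iterations described.

## 6 Conclusions

The number of iterations of the αECP method was studied for nonsmooth MINLP problems. The constraints were convex, or $f^\circ$-pseudoconvex and negative somewhere with a known Lipschitz constant. With random coefficients and lexicographic MILP solutions, the expected number of iterations was shown to be polynomial in $\log(2+KD/\varepsilon_g)$ and in the error bound constant $\kappa$ when the dimension is fixed. Bisection extends the bound to an $f^\circ$-pseudoconvex objective satisfying (16).

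Coefficients fixed in advance do not have this property, even for convex problems with one binary variable. For convex pure integer problems with $m\ge9$, the best degree attainable by choosing coefficients $\alpha\ge1$ lies between $2^{m-8}$ and $2^{m+1}-2$, up to powers of $\log b$.

The results count iterations in exact arithmetic. Their constants are far too large to predict running times, and no numerical experiments were made. The correct dependence of the degree on $n$ remains open.

## References

[1] Averkov, G., and Weismantel, R. Transversal numbers over subsets of linear spaces. *Advances in Geometry 12* (2012), 19–28.

[2] Awerbuch, B., and Kleinberg, R. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences 74* (2008), 97–114.

[3] Barvinok, A. *A Course in Convexity.* American Mathematical Society, Providence, 2002.

[4] Basu, A., and Oertel, T. Centerpoints: a link between optimization and convex geometry. *SIAM Journal on Optimization 27* (2017), 866–889.

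[5] Bonnesen, T., and Fenchel, W. *Theorie der konvexen Körper.* Springer, Berlin, 1934.

[6] Clarke, F. H. *Optimization and Nonsmooth Analysis.* Wiley, New York, 1983.

[7] Clarkson, K. L. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM 42* (1995), 488–499.

[8] Dadush, D., Hojny, C., Huiberts, S., and Weltge, S. A simple method for convex optimization in the oracle model. arXiv:2011.08557.

[9] Eronen, V.-P., Kronqvist, J., Westerlund, T., Mäkelä, M. M., and Karmitsa, N. Method for solving generalized convex nonsmooth mixed-integer nonlinear programming problems. *Journal of Global Optimization 69* (2017), 443–459.

[10] Eronen, V.-P., Mäkelä, M. M., and Westerlund, T. *Nonsmooth extended cutting plane method for generally convex MINLP problems.* TUCS Technical Report 1055, Turku Centre for Computer Science, 2012.

[11] Hiriart-Urruty, J.-B., and Lemaréchal, C. *Convex Analysis and Minimization Algorithms II.* Springer, Berlin, 1993.

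[12] Hoffman, A. J. Binding constraints and Helly numbers. *Annals of the New York Academy of Sciences 319* (1979), 284–288.

[13] Kalai, A., and Vempala, S. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences 71* (2005), 291–307.

[14] Kelley, J. E. The cutting-plane method for solving convex programs. *Journal of the Society for Industrial and Applied Mathematics 8* (1960), 703–712.

[15] Lenstra, H. W. Integer programming with a fixed number of variables. *Mathematics of Operations Research 8* (1983), 538–548.

[16] Mehlhorn, K., and Ziegelmann, M. Resource constrained shortest paths. In *Algorithms – ESA 2000*, Springer, 2000, 326–337.

[17] Oertel, T., Wagner, C., and Weismantel, R. Integer convex minimization by mixed integer linear optimization. *Operations Research Letters 42* (2014), 424–428.

[18] Plastria, F. Lower subdifferentiable functions and their minimization by cutting planes. *Journal of Optimization Theory and Applications 46* (1985), 37–53.

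[19] Serrano, F., Schwarz, R., and Gleixner, A. On the relation between the extended supporting hyperplane algorithm and Kelley's cutting plane algorithm. arXiv:1905.08157.

[20] Westerlund, T., and Pettersson, F. An extended cutting plane method for solving convex MINLP problems. *Computers & Chemical Engineering 19* (1995), 131–136.

[21] Westerlund, T., and Pörn, R. Solving pseudo-convex mixed integer optimization problems by cutting plane techniques. *Optimization and Engineering 3* (2002), 253–280.
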